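# Delay-Based Detection of an In-Band Wormhole Can Make the Wardrop Equilibrium Unreachable

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the passivity framework of Lee, Clark, Bushnell and Poovendran, sources shift flow toward cheaper paths while a detector penalizes links whose delay suggests an in-band wormhole. Their convergence proof treats the delay of a wormhole as independent of other traffic. We show that the guarantee cannot be extended to tunnels that share links with other flows. For every nonconstant, nondecreasing penalty on the current tunnel delay, we construct a network with static wormholes in which the equilibria are unreachable: no trajectory that starts at the pre-attack equilibrium, and never shifts flow to a more expensive path, comes near one. If the penalty has a derivative $\kappa>0$ at some point, then one wormhole suffices and the equilibrium is unique. As $\kappa\to0$, this network needs only $(4+o(1))\log(1/\kappa)/\log\log(1/\kappa)$ two-path sources. For linear penalties, we prove that this number is optimal up to a factor $2+o(1)$.

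## I. Introduction

A control loop that is closed over a network depends on the delays of that network settling to predictable values. In the in-band wormhole attack, colluding nodes advertise a one-hop link that is really a multi-hop tunnel through valid nodes [2]. The tunnel is slower than the link it imitates, so the network can defend itself by penalizing links with anomalous delay.

Lee *et al.* [1] modeled flow allocation, wormhole delay and mitigation as interconnected passive systems, and concluded that the flows converge to a Wardrop equilibrium [1, Theorems V.3 and VI.1]. For a fixed set of colluders, their wormhole delay is a function of the wormhole's own flow. A tunnel, however, consists of links that other sources also use, as it does in the numerical study of [1]. Sharing alone is harmless, because a path through a wormhole is then one more physical route. Once a detector is present, a source that loads the tunnel changes a penalty that it does not pay.

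In this paper, we ask whether convergence can be recovered in this setting by weakening the detector or by choosing a better allocation law. We consider all trajectories that satisfy the inequality from which [1] derives passivity of the sources, and call them *passive*. Our contributions are as follows.

- For any nondecreasing penalty with a positive derivative at some point, we construct a network with one static wormhole and a unique equilibrium. No passive trajectory from the pre-attack state approaches it, even if the sources coordinate their speeds with full knowledge of the network.
- Using finitely many wormholes, we obtain unreachable equilibria for every nonconstant, nondecreasing penalty, including a hard threshold.
- We prove that the allocation law of [1] does converge if the penalty is $\kappa$-Lipschitz with $\kappa\le\frac18n^{-(n+3)/2}$, where $n$ is the number of paths minus the number of sources. For linear penalties, this determines the smallest $n$ at which convergence can fail, up to a factor $2+o(1)$.

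Section II reviews related work and Section III states the model. Section IV contains the construction, and Section V the stability margin. Section VI concludes. Two lemmas are proved in the Appendix.

## II. Related Work

In-band wormholes and their statistical detection were studied in [2], [3]. Passivity was applied to flow control in [4] and to population games in [5]. For memoryless prices, the passivity property used in [1] essentially requires a potential function [6]. The loss of a potential invalidates that proof technique, but it does not show that convergence fails.

Several games are known to defeat whole classes of dynamics. Hart and Mas-Colell [7] treat uncoupled dynamics. Ghosh [8] gives routing games with finitely many users in which continuous best-response dynamics fail to converge, including games with user-specific delays that fail for all constant speeds.

The closest antecedent is the hypnodisk game of Hofbauer and Sandholm [9]. From it we take the idea of surrounding a repelling potential region with a rotating field. Its payoffs can be designed freely. In our setting, all sources face the same increasing link delays, and the only departure from a convex potential game is a prescribed, arbitrarily weak penalty on one link. To our knowledge, unreachability under such a perturbation has not been shown before.

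The semidefinite case of Lemma IV.2 is a continuous-time relative of the boundedness of successive projections [10]. We also need an indefinite case. The linear programming argument in Lemma V.1 follows an idea of Lin *et al.* [11]. The size of our network rests on a theorem of Alon and Vu [12].

## III. Preliminaries

### A. Network Model

Source $i$ divides a constant rate among a given set $\mathcal P_i$ of $m_i$ paths, and $r_P$ is the flow on path $P$. We set $n=\sum_i(m_i-1)$ and assume $n\ge1$. Each physical link $l$ has a positive, continuous, strictly increasing delay $f_l(r_l)$. For vectors, $|\cdot|$ denotes the maximum norm.

### B. Adversary Model

An in-band wormhole $w$ is an advertised link whose packets follow a fixed physical path $T_w$, its tunnel. The adversary is static and takes no further action.

The *route* of a path is obtained by replacing each wormhole with its tunnel. We assume that no route repeats a link. The flow $r_l$ is the total flow on the routes containing $l$, and the delay of $w$ is $D_w=\sum_{l\in T_w}f_l(r_l)$.

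### C. Mitigation and Flow Allocation

Valid links perform as advertised and are not penalized. A wormhole with delay $D$ receives the penalty $\psi(D)$, where $\psi:(0,\infty)\to[0,\infty)$ is nondecreasing. At a jump of $\psi$, any value between the one-sided limits is allowed. Examples are the threshold $K\mathbf 1(D>\bar D)$ and its mean $Ke^{-\bar D/D}$ under exponentially distributed measurements, both modeled on [1]. The price of a path is
$$q_P=\sum_{l\in\mathrm{route}(P)}f_l(r_l)+\sum_{w\in P}\psi(D_w).$$

A flow is a *Wardrop equilibrium* if each source uses only its cheapest paths. The *pre-attack equilibrium* is the equilibrium obtained when all paths containing a wormhole are deleted.

For $P\in\mathcal P_i$, let $o_P=q_P-\min_{P'\in\mathcal P_i}q_{P'}$ if $r_P>0$, and let $o_P=0$ otherwise. The allocation law of [1] is
$$\dot r_P=-o_P+s_P\sum_{P'\in\mathcal P_i}o_{P'},\tag{1}$$
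where $(s_P)$ is a probability vector supported on the cheapest paths of source $i$. Trajectories are locally absolutely continuous, and differential relations hold almost everywhere. For continuous $\psi$, solutions exist by the viability theorem [13].

**Definition III.1.** A trajectory is *passive* if $\sum_{P\in\mathcal P_i}q_P\dot r_P\le0$ for every source $i$.

This is the inequality established in the proof of [1, Theorem IV.6]. Under (1), its left side equals $-\sum_{P\in\mathcal P_i}o_P^2$. The replicator, Smith, projection and best-response dynamics also satisfy it. It places no restriction on the speeds of the sources or on the information used to choose them.

## IV. A Network With an Unreachable Equilibrium

Let $\chi(k)$ be the largest absolute value of an entry in the inverse of an invertible $k\times k$ matrix with entries in $\{0,1\}$. Alon and Vu [12] proved that $\chi(k)=k^{(1/2+o(1))k}$.

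**Theorem IV.1.** *Suppose that $\psi$ has a finite derivative $\kappa>0$ at some $D_0$, and let $\chi(k)\ge200\max\{1,1/\kappa\}$. There is a network with one in-band wormhole and $2k+2$ two-path sources with the following properties.*

*(a) It has exactly one Wardrop equilibrium, at which every source splits its rate evenly.*

*(b) On every passive trajectory from the pre-attack equilibrium, at every time, some source sends at least $52.5\%$ of its rate along one path.*

*(c) There is $\eta>0$ such that, if the penalty may take any value within $\eta$ of $\psi(D)$, then (b) still holds, and no equilibrium has a source sending more than $51\%$ along one path.*

We first give a tool for handling price errors. We then build the network and analyze it.

### A. Quadratic Potentials Under Price Errors

Let $Q$ be symmetric and let $W(z)=\frac12z^TQz$. A curve $z(t)$ is *$\epsilon$-ascending* for $W$ if $\dot z_i(Qz)_i\ge0$ whenever $|(Qz)_i|>\epsilon$.

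We call $Q$ *regular* if, for every index set $I$, each vector $y$ supported on $I$ with $(Qy)_I=0$ satisfies $Qy=0$. A semidefinite matrix is regular, since such a $y$ has $y^TQy=0$. A matrix whose principal minors are all nonzero is also regular.

**Lemma IV.2.** *If $Q$ is regular, there is a constant $C$ such that, for all $\epsilon>0$, all $\epsilon$-ascending curves and all $s\le t$,*
$$W(z(t))-W(z(s))\ \ge\ \epsilon\,|Qz(t)-Qz(s)|-C\epsilon^2 .$$

The proof is in the Appendix. The lemma says that small price errors cannot accumulate into a large loss of potential, however long the curve is.

### B. Construction of the Network

The sources form two groups. Steep links force each group to move as a rigid lever, through which a weak penalty produces a large change in the tunnel delay.

Write $\chi=\chi(k)$ and take a matrix attaining it. After permuting rows and columns and negating some rows, we obtain a matrix $\Sigma$ with rows $\sigma_l^T\in\{0,\pm1\}^k$ such that the first row $(c_1,\dots,c_k)$ of $\Sigma^{-1}$ is nonnegative and $c_k=\chi$. Let $v=\Sigma^{-1}e_k/\chi$. Then
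$$\sum_lc_l\,\sigma_l^Tx=x_1\ \text{ for all }x,\qquad \Sigma v=e_k/\chi,\qquad v_1=|v|=1.\tag{2}$$

*Sources.* The state is $z=(A,x,B,y)$. The coordinates $A,B\in[-1,1]$ belong to two *leaders*, and $x,y\in[-2,2]^k$ belong to $2k$ *followers*. Source $i$ sends $\rho_i(R_i\pm z_i)$ along its path $P_i^\pm$. Here $R_i=1$ for leaders and $R_i=2$ for followers. The scale is $\rho_i=\nu$ in the group $(A,x)$ and $\rho_i=1$ in the group $(B,y)$, where $\nu>0$ is small.

For each leader, $P^-$ uses the wormhole, while $P^+$ traverses all links of the tunnel openly. The leaders therefore place a constant flow on the tunnel. Followers do not use the wormhole.

*Links.* We specify a link by the deviation $\xi$ of its flow from the value at $z=0$. The link is placed on $P_i^+$ if $z_i$ has coefficient $\rho_i$ in $\xi$, and on $P_i^-$ if the coefficient is $-\rho_i$. Its delay is a positive constant plus $\delta h(\xi)$, where $\delta>0$ is small. Let $\Lambda$ be large and let $d(s)=\operatorname{sign}(s)\max\{|s|-\frac12,0\}$.

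| Type | Flow deviation $\xi$ | $h(\xi)$ |
|---|---|---|
| steep | $\nu(A-x_1)$, and $\nu\sigma_l^Tx$ for $l<k$ | $\Lambda\xi/\nu$ |
| steep | $B-y_1$, and $\sigma_l^Ty$ for $l<k$ | $\Lambda\xi$ |
| tunnel | $\nu\sigma_l^Tx$, for each $l$ with $c_l>0$ | $3c_l\xi/(\kappa\nu)$ |
| tunnel | $\sigma_l^Ty$, for each $l$ with $c_l>0$ | $3c_l\xi/\kappa$ |
| coupling | $\sigma_l^Ty+\nu A$, for each $l$ with $c_l>0$ | $3c_l\xi$, plus $10\,d(\chi\xi)$ if $l=k$ |
| coupling | $B-\nu x_1$ | $\xi$ |

The tunnel links are concatenated to form the tunnel, and their constants sum to $D_0$. The other listed links have their own endpoints. Each path visits its links in a fixed order, using private connector links, of which it has at least one.

Define $F_i=(q_{P_i^-}-q_{P_i^+})/\delta$. The connectors have affine delays. We choose their slopes to contribute $-\tau z_i$ to $F_i$, where $\tau>0$, and their constants to make $F(0)=0$. For small $\delta$, all delays are positive and strictly increasing.

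In these coordinates, passivity means $\dot z_iF_i\ge0$ for all $i$. Source $i$ is in equilibrium if $F_i\ge0$ whenever $z_i>-R_i$, and $F_i\le0$ whenever $z_i<R_i$. At the pre-attack equilibrium, $A=B=1$ and all followers are in equilibrium.

*Prices.* By (2), the tunnel delay is $D=D_0+3\delta(x_1+y_1)/\kappa$. Hence
$$\frac{\psi(D)-\psi(D_0)}{\delta}=(3+o(1))(x_1+y_1)$$
uniformly as $\delta\to0$. Put $b=\chi\sigma_k^Ty$ and $\Pi(x)=\frac12\sum_lc_l(\sigma_l^Tx)^2$, and let
$$S(z)=\tfrac12\Big[(A-x_1)^2+(B-y_1)^2+\sum_{l<k}\big((\sigma_l^Tx)^2+(\sigma_l^Ty)^2\big)\Big].$$
Summing the contributions of the links and the penalty, and letting $\nu,\delta\to0$, gives the field
$$\begin{aligned}
F^0_A&=3x_1-10\,d(b)-\Lambda\,\partial_AS-\tau A,\\
F^0_x&=Be_1-\tfrac3\kappa\nabla\Pi(x)-\Lambda\nabla_xS-\tau x,\\
F^0_B&=3x_1+3y_1-B-\Lambda\,\partial_BS-\tau B,\\
F^0_y&=-\big(\tfrac3\kappa+3\big)\nabla\Pi(y)-10\,d(b)\,\sigma_k-\Lambda\nabla_yS-\tau y.
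\end{aligned}\tag{3}$$
In the first line, the coupling links cancel the term $3y_1$ of the penalty. The omitted terms are $O(\nu|z|)$ and $o(1)|z|$. Thus, for any $\epsilon>0$, we can choose $\nu$ and then $\delta$ so that
$$|F-F^0(z)|\le\epsilon|z|.\tag{4}$$
Under the perturbation in (c) with $\eta\le\epsilon\delta$, we have instead
$$|F-F^0(z)|\le3\epsilon.\tag{5}$$

We choose the parameters in the order $\Lambda,\tau,\epsilon,\nu,\delta,\eta$, with $\tau,\epsilon\le1/\Lambda$. The constants in $O(\cdot)$ in the next subsection depend only on $\Sigma$ and $\kappa$.

### C. Steady-State and Reachability Analysis

For a state $z$, let $\bar z=(A,Av,B,Bv)$ and $\mu=\max\{|A|,|B|\}$. The next lemma shows that each group is nearly rigid.

**Lemma IV.3.** *(i) If (4) holds and all followers are in equilibrium, then $|z-\bar z|=O(|z|/\Lambda)$. (ii) If (5) holds, then $|z-\bar z|=O(1/\Lambda)$ along every passive trajectory from the pre-attack equilibrium.*

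*Proof.* By (2), the kernel of $S$ is the plane of vectors $(A,Av,B,Bv)$. Hence $S(z)=S(z-\bar z)$, and $\sqrt{S(z)}$ is within constant factors of $|z-\bar z|$. Write $F=E-\Lambda\nabla S$.

In case (i), $|E|=O(|z|)$. The state $\bar z$ is feasible and has the same leader coordinates as $z$, so $F^T(z-\bar z)\ge0$. Therefore
$$2\Lambda S(z)\le E^T(z-\bar z)=O\big(|z|\sqrt{S(z)}\big),$$
which proves (i).

In case (ii), $|E|=O(1)$, so the trajectory is $O(1/\Lambda)$-ascending for the semidefinite form $-S$. Lemma IV.2 gives $S(z(t))\le S(z(0))+O(\Lambda^{-2})$. Part (i) gives $S(z(0))=O(\Lambda^{-2})$. ∎

The net price differences acting on the two groups are $G_A=F^0_A+v^TF^0_x$ and $G_B=F^0_B+v^TF^0_y$. The terms containing $\Lambda$ cancel, because $\nabla S$ is orthogonal to the kernel of $S$. What remains has Lipschitz constant $O(1)$.

At $\bar z$ we have $b=B$ and $v^T\nabla\Pi(Av)=A/\chi$. Up to $O(\tau\mu)$, it follows that
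$$G_A(\bar z)=3A+B-10\,d(B)-\tfrac{3}{\kappa\chi}A,$$
$$G_B(\bar z)=3A+2B-\big(\tfrac3{\kappa\chi}+\tfrac3\chi\big)B-\tfrac{10}\chi d(B).$$
Since $|d(B)|\le|B|/2$, the terms containing $\chi$ total at most $0.055\mu$ in each line. For large $\Lambda$ we obtain
$$\max\big\{|G_A-3A-B+10\,d(B)|,\ |G_B-3A-2B|\big\}\le0.06\mu+O(|z-\bar z|).\tag{6}$$

**Proposition IV.4.** *For large $\Lambda$, if $z$ is an equilibrium for some vector $F$ satisfying (4), then $z=0$.*

*Proof.* By Lemma IV.3(i), $|z|\le2\mu$ and all follower coordinates lie in $(-2,2)$. Hence $F_x=F_y=0$, and (4) and (6) give
$$|F_A-3A-B+10\,d(B)|\le\mu/10,\qquad|F_B-3A-2B|\le\mu/10 .$$
These inequalities and the equilibrium conditions are preserved when all signs are reversed, so we may assume $B\ge0$.

Then $F_B\ge0$, which gives $A\ge-0.7$ and hence $F_A\ge0$. Thus
$$3A+B-10\,d(B)\ge-\mu/10 .$$
The left side is at most $-1$ when $B=1$. So $B<1$, $F_B=0$ and $|3A+2B|\le\mu/10$. Subtracting yields $B\le\mu/5$, and then $|A|\le\mu/6$. Hence $\mu=0$ and $z=0$. ∎

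**Proposition IV.5.** *For large $\Lambda$, suitable $\tau$ and small $\epsilon$, every passive trajectory from the pre-attack equilibrium along which (5) holds has $\mu(t)\ge1/20$ for all $t$.*

*Proof.* Where $|b|\le1/2$, the field (3) is linear, say $F^0=Jz$. The blocks of $J$ within $x$ and within $y$ are symmetric. Its only other nonzero off-diagonal entries are
$$J_{Ax_1}=J_{By_1}=\Lambda+3,\qquad J_{x_1A}=J_{y_1B}=\Lambda,\qquad J_{x_1B}=1,\qquad J_{Bx_1}=3.$$
Let $\theta=\Lambda/(\Lambda+3)$. Give the coordinates of $A,x,B,y$ the weights $\omega_i=3\theta,\,3,\,1,\,1/\theta$, respectively. Then $Q=\operatorname{diag}(\omega)J$ is symmetric.

Each principal minor of $Q$ is a nonzero polynomial in $\tau$. We can therefore fix $\tau\in(0,1/\Lambda]$ so that $Q$ is regular. Let $W(z)=\frac12z^TQz$, and let $C$ be the constant of Lemma IV.2, which does not depend on $\epsilon$.

Suppose that $\mu(t_1)<1/20$. Since $\mu(0)=1$, there is a last time $t_0<t_1$ with $\mu(t_0)=0.4$. On $[t_0,t_1]$, Lemma IV.3(ii) gives $|b|\le0.4+O(1/\Lambda)\le1/2$ and $|F^0|=O(1)$. Consequently,
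$$2W(z)=\sum_i\omega_iz_iF_i^0=3A\,G_A+B\,G_B+O(1/\Lambda).$$
By (6),
$$\big|2W(z)-(3A+B)^2-B^2\big|\le0.24\mu^2+O(1/\Lambda).$$
The form $(3A+B)^2+B^2$ lies between $\mu^2$ and $17\mu^2$. For large $\Lambda$, it follows that $2W(z(t_0))>0.1$ and $2W(z(t_1))<0.05$.

On the other hand, (5) and $\omega_i\le3$ show that the trajectory is $9\epsilon$-ascending for $W$ on $[t_0,t_1]$. By Lemma IV.2, $W$ falls by at most $81C\epsilon^2$. This is a contradiction once $81C\epsilon^2<0.025$. ∎

*Proof of Theorem IV.1.* The state $z=0$ is an equilibrium by construction, so Proposition IV.4 gives (a). Proposition IV.5 gives (b), with or without the perturbation.

For the rest of (c), take any sequence of perturbed equilibria with $\eta\to0$. A subsequence converges, together with its vectors $F$, to an equilibrium satisfying (4). By Proposition IV.4, the limit is $0$. Hence all perturbed equilibria satisfy $|z|\le0.02$ when $\eta$ is small. ∎

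For continuous $\psi$, the limit of a solution of (1) would be an equilibrium. Theorem IV.1 therefore implies that the flows have no limit. The same is true of the link flows, since the connector flows determine $z$.

### D. Thresholds and Other Detectors

Part (c) carries the construction over to every detector that responds to delay.

**Corollary IV.6.** *For every nonconstant, nondecreasing $\psi$, there is a network with finitely many in-band wormholes in which Theorem IV.1(b) holds and no equilibrium has a source sending more than $51\%$ along one path.*

*Proof.* Choose $H>0$ such that $\bar\psi(D)=\frac1H\int_0^H\psi(D+s)\,ds$ is nonconstant. This function is nondecreasing and locally Lipschitz, so it has a positive derivative at some $D_0$. Take the network of Theorem IV.1 for $\bar\psi$.

Replace the wormhole and its tunnel by $N$ copies, the $j$th having delay $D_0+jH/N$ at $z=0$. A path that used the wormhole, or a tunnel link, now uses all of its copies. Multiply all other delay deviations by $N$, and adjust the connector constants to cancel the added constant delays.

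The price differences, divided by $N$, are now those of the original network with the penalty $\frac1N\sum_{j=1}^N\psi(D+jH/N)$. By monotonicity, this penalty is within $O(1/N)$ of $\bar\psi(D)$, uniformly over the attainable $D$. Part (c) applies for large $N$. ∎

**Corollary IV.7.** *Let $\psi$ be continuous, with a positive derivative at some point. The conclusions of Corollary IV.6 hold with one wormhole in each of the following cases.*

*(i) The penalty is a continuous function $\Psi(D,r_w)$ of the wormhole's delay and flow, with $\Psi(\cdot,0)=\psi$.*

*(ii) The penalty is $\psi$ applied to a weighted average of $D$ over a past window of fixed length, and the sources follow (1).*

*Proof.* Multiply all rates by $\gamma$ and replace each $f_l(\cdot)$ by $f_l(\cdot/\gamma)$. The delays, as functions of $z$, are unchanged. In case (i), $r_w\to0$ uniformly as $\gamma\to0$. In case (ii), $|\dot z|=O(1/\gamma)$, so the variation of $D$ over a window tends to zero as $\gamma\to\infty$. In either case, part (c) applies. ∎

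## V. Stability Margin of the Detector

We now show that a weak detector can be defeated only by a sufficiently large network. The first step bounds the link delays at an approximate equilibrium.

**Lemma V.1.** *Let the penalties be constant and let $r^*$ be an equilibrium. If every path used by $r$ is within $e$ of the lowest price for its source, then*
$$\Delta(r):=\sum_l|f_l(r_l)-f_l(r_l^*)|\le n^{n/2+1}e .$$

The proof is in the Appendix.

**Theorem V.2.** *Suppose that $\psi$ is $\kappa$-Lipschitz with $\kappa\le\frac18n^{-(n+3)/2}$. Then, for any number of in-band wormholes, the equilibrium link flows are unique, and the link flows of every solution of (1) converge to them.*

*Proof.* Prices are continuous, so an equilibrium $r^*$ exists by Brouwer's theorem. Let $\bar q$ denote the prices with the penalties frozen at their values at $r^*$. Then $\bar q$ is the gradient of
$$\Phi(r)=\sum_l\int_0^{r_l}f_l(s)\,ds+\sum_w\psi(D_w^*)\,r_w ,$$
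where $r_w$ is the flow through $w$. No route repeats a link, so $|q_P-\bar q_P|\le\kappa\Delta$.

Put $C_n=n^{n/2+1}$ and $o=\max_Po_P$. Lemma V.1 gives $\Delta\le C_n(o+2\kappa\Delta)$, and hence $\Delta\le2C_no$. At any equilibrium $o=0$, so $\Delta=0$. This proves uniqueness.

At most $n$ of the $o_P$ are nonzero, so $o\sum_Po_P\le\sqrt n\sum_Po_P^2$. Along (1),
$$\dot\Phi\le-\sum_Po_P^2+2\kappa\Delta\sum_Po_P\le-\big(1-4\kappa C_n\sqrt n\big)\sum_Po_P^2\le-\frac{\Delta^2}{8C_n^2}.$$
Thus $\Delta^2$ is integrable. It is uniformly continuous in time because $\dot r$ is bounded, so $\Delta\to0$. Since each $f_l$ is strictly increasing, the link flows converge. ∎

Combining the two theorems gives the size of the smallest network in which detection prevents convergence.

**Corollary V.3.** *For $\psi(D)=\kappa D$, let $n(\kappa)$ be the least $n$ for which some network has a solution of (1) whose link flows do not converge. As $\kappa\to0$,*
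$$(2-o(1))\frac{\log(1/\kappa)}{\log\log(1/\kappa)}\ \le\ n(\kappa)\ \le\ (4+o(1))\frac{\log(1/\kappa)}{\log\log(1/\kappa)} .$$

*Proof.* Theorem V.2 forces $\frac{n+3}2\log n>\log\frac1{8\kappa}$, which gives the lower bound. The upper bound follows from Theorem IV.1, with $n=2k+2$ and $\log\chi(k)=(\frac12+o(1))k\log k$. ∎

A detector can avoid the obstruction by never lowering a penalty, for example by using the running maximum of $\psi(D_w)$.

**Proposition V.4.** *If each penalty $\pi_w(t)$ is bounded and nondecreasing in time, then the link flows of every solution of (1) converge to the equilibrium link flows for the limiting penalties.*

*Proof.* Let $\Phi_t$ be the potential above with penalties $\pi_w(t)$. Then
$$d\,\Phi_t(r(t))=-\sum_Po_P^2\,dt+\sum_wr_w\,d\pi_w .$$
The last term has finite total mass. Hence $\Phi_t(r(t))$ converges, and $o\to0$ along a sequence of times tending to infinity. A limit point along this sequence is an equilibrium for the limiting penalties, so it minimizes the convex function $\Phi_\infty$. Therefore $\Phi_\infty(r(t))\to\min\Phi_\infty$. All minimizers have the same link flows, which proves the claim. ∎

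## VI. Conclusion

We studied the mitigation of in-band wormholes whose tunnels share links with other traffic. Among nondecreasing penalties on the current delay, only constant ones preserve convergence of the link flows under (1) on all networks. For every other such penalty, there is a network in which no passive trajectory leads from the pre-attack state to an equilibrium. Convergence is restored by a gain of $n^{-O(n)}$, or by penalties that never decrease.

These are worst-case results. The construction uses widely differing rates and slopes, and it concerns convergence rather than the size of the delays. It does not cover laws that sometimes move flow to a more expensive path. We leave open the factor of two in Corollary V.3, and whether one wormhole suffices against a hard threshold.

## Appendix: Proofs of Lemmas IV.2 and V.1

*Proof of Lemma IV.2.* We use induction on the dimension, the case of dimension zero being trivial. By scaling, assume $\epsilon=1$. Write $g=Qz$, and let $[\,\cdot\,]$ denote the increment of a quantity over the time interval under discussion.

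By regularity, there is $L\ge1$ such that $|Q_{ij}|\le L$ for all $i,j$, and $|Qy|\le L|(Qy)_I|$ whenever $y$ is supported on $I$. Principal submatrices of $Q$ are regular. Let $C'$ be a constant that works for all proper ones, and put
$$C''=2L+4L^2C',\qquad R=2(C''+L).$$

*Step 1: one coordinate has a large gradient.* Consider an interval $[t_0,t_1]$ on which, for some $j$, $|g_j|\ge R/2$ and $|z_j-z_j(t_0)|\le1$. Let $I$ be the set of the other indices. Let $\hat z$ be $z$ with its $j$th coordinate frozen at $z_j(t_0)$.

By regularity, the column $Q_{Ij}$ is orthogonal to $\ker Q_{II}$, so it lies in the range of $Q_{II}$. On the hyperplane containing $\hat z$, the function $W$ is therefore a translate of the quadratic form of $Q_{II}$, plus a constant. Since $|Q\hat z-g|\le L$, the curve $\hat z$ is $2L$-ascending for that form. By induction,
$$[W(\hat z)]\ge2L\,\big|[Q\hat z]_I\big|-4L^2C'\ge2\,\big|[Q\hat z]\big|-4L^2C'\ge2\,\big|[g]\big|-C''.$$

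The coordinate $z_j$ moves only in the direction of $g_j$, so
$$W(z(t_1))-W(\hat z(t_1))=[z_j]\,g_j(t_1)-\tfrac12Q_{jj}[z_j]^2\ge C''\,\big|[z_j]\big|.$$
Adding the two bounds gives
$$[W]\ge2\,\big|[g]\big|-C''\big(1-\big|[z_j]\big|\big).\tag{7}$$

*Step 2: $|g|\ge R$ throughout.* Divide the interval into stages. Each stage begins by selecting $j$ with $|g_j|\ge R$. It ends when $z_j$ has moved by $1$ or $|g_j|$ has fallen to $R/2$. By uniform continuity, there are finitely many stages.

In a completed stage, either $|[z_j]|=1$ or $|[g]|\ge R/2\ge C''$. In both cases, (7) gives $[W]\ge|[g]|$. In the final, possibly incomplete stage, it gives $[W]\ge|[g]|-C''$. Summing and using the triangle inequality, we obtain $[W]\ge|[g]|-C''$ on the whole interval.

*Step 3: the general case.* We have $W=\frac12g^TQ^{+}g$, where $Q^+$ is the pseudoinverse. Hence $|W|$ is bounded by a constant $C_0$ on the set $\{|g|\le R\}$. If the curve avoids this set, Step 2 applies. Otherwise, cut the interval at the first and last visits. Step 2 applies to the two outer pieces, and the middle piece has $[W]\ge-2C_0$ and $|[g]|\le2R$. The lemma follows with $C=2C''+2C_0+2R$. ∎

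*Proof of Lemma V.1.* Match the surpluses and deficits of each source greedily. This gives
$$r-r^*=\sum_j\gamma_j\big(\mathbf 1_{P_j}-\mathbf 1_{P'_j}\big)$$
with at most $n$ terms. Here $\gamma_j>0$, the paths $P_j$ and $P_j'$ belong to one source, $r_{P_j}>0$, and $r^*_{P'_j}>0$.

Let the $j$th column of $M$ be the difference of the link incidence vectors of these two routes. The entries of $M$ lie in $\{0,\pm1\}$, and the change in link flows is $\xi=M\gamma$.

Put $\phi_l=f_l(r_l)-f_l(r_l^*)$. The difference $q_{P_j}-q_{P'_j}$ is at most $e$ at $r$ and at least $0$ at $r^*$. Hence $\phi$ lies in the polyhedron
$$\big\{\phi':\ M^T\phi'\le e\mathbf 1,\quad \phi'_l\xi_l\ge0\text{ for all }l,\quad\phi'_l=0\text{ if }\xi_l=0\big\}.$$
This polyhedron is bounded, since $\sum_l|\phi'_l||\xi_l|=\gamma^TM^T\phi'\le e\sum_j\gamma_j$. The function $\sum_l|\phi'_l|$ is linear on it and is maximized at a vertex.

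The $s$ nonzero coordinates of a vertex solve a nonsingular $s\times s$ subsystem of $M^T\phi'=e\mathbf 1$, so $s\le n$. The determinant of this subsystem is a nonzero integer. By Cramer's rule and Hadamard's inequality, each coordinate is at most $s^{s/2}e$ in absolute value. Therefore $\Delta(r)\le n^{n/2+1}e$. ∎
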